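\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Threshold Saturation in Message-Passing Equalization of Long Rich-Scattering Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real Gaussian intersymbol-interference channels with memory $W$, known taps, and i.i.d.\ non-Gaussian inputs of finite variance. The channel is assumed to be rich-scattering: its power response, viewed at frequency resolution $1/W$, approaches a weakly mixing process as $W\to\infty$. Almost every realization of independent Gaussian taps with a bounded power-delay profile has this property. We prove that a zero-padded block of $LW$ symbols behaves as a spatially coupled system, although the transmitter applies no coupling or precoding. For fixed $L$ and $W\to\infty$, orthogonal approximate message-passing (OAMP) reaches the mean-square error given by the smallest global minimizer of the replica potential, even when the potential has other local minima. Two consequences follow. The i.i.d.\ information rate converges to the minimum of the potential at every signal-to-noise ratio (SNR). For all but countably many SNRs and for large fixed $L$, OAMP approximates the posterior mean to any prescribed mean-square accuracy with $O(W^{2})$ operations per symbol, whereas the cost of trellis equalization is exponential in $W$.
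\end{abstract}

\section{Introduction}
We consider the estimation of $N$ independent and identically distributed (i.i.d.) real symbols sent over an intersymbol-interference (ISI) channel with memory~$W$,
\begin{equation} \label{ISI}
y[i]=\sum_{k=0}^{W}h[k]x[i-k]+w[i],\qquad i=1,\ldots,N+W.
\end{equation}
The block is zero-padded, so that $x[i]=0$ outside $\D=\{1,\ldots,N\}$. The noise samples $w[i]$ are independent standard Gaussians, and the signal-to-noise ratio (SNR) is absorbed into the real taps $h[k]$. The receiver knows the taps and the input distribution. We write (\ref{ISI}) as $\bs{y}=\bs{A}\bs{x}+\bs{w}$ and take $N=LW$, so that the padding overhead is $1/L$. The large system limit is $W\to\infty$ with $L$ fixed.

Two classical problems for (\ref{ISI}) become difficult when $W$ is large. The first is optimal equalization: the trellis of \cite{Forney,BCJR} has exponentially many states in $W$. The second is the evaluation of the i.i.d.\ information rate
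\begin{equation} \label{rate}
\mathcal{I}_{W}=\lim_{N\to\infty}N^{-1}I(\bs{x};\bs{y}),
\end{equation}
where the channel is held fixed. This rate is usually simulated on the same trellis~\cite{Arnold} or replaced by bounds and approximations~\cite{SL,CS}.

Expectation propagation~\cite{Minka} yields low-complexity equalizers that perform well in simulations~\cite{Santos,Sahin}. It has been analyzed rigorously, under the names orthogonal approximate message-passing (OAMP) and vector AMP, for orthogonally invariant matrices~\cite{MaPing,VAMP,Takeuchi20}. Random precoding is used to bring physical channels into this setting~\cite{RM}. The optimal performance for such matrices is described by a replica formula~\cite{TUK,TCVS}; see \cite{BMMK,LFSW} for proofs under additional conditions. These results do not apply to the Toeplitz matrix in (\ref{ISI}), which has only $W+1$ parameters. Moreover, OAMP stops at the worst fixed point of its state evolution, and that point need not be the optimal one.

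Spatial coupling removes such suboptimal fixed points, an effect called threshold saturation~\cite{KRU,Krzakala,DJM,Yedla}. Takeuchi~\cite{TakeuchiLM,TakeuchiSC} extended it to OAMP by building a band matrix from independent orthogonally invariant row sections. That construction changes the eigenvalue distribution, which causes the loss at large compression rates reported in \cite{TakeuchiLM}. In all of these works the coupling is introduced by the system designer. The same is true of coupled codes for ISI channels~\cite{Nguyen}. A connection between convolution and spatial coupling was found in \cite{Daniels}, for filters of fixed length and a growing number of input and output channels.

This paper shows that a single long filter already provides the coupling. We assume a deterministic rich-scattering condition (Assumption~\ref{ass_h}), which holds almost surely for independent Gaussian taps with a bounded power-delay profile. Let $g$ be a random variable with the limiting distribution of the power response. Let $I(\gamma)$ and $m(\gamma)$ be the mutual information and the minimum mean-square error (MMSE) of the scalar Gaussian channel with SNR~$\gamma$, and define the potential
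\begin{equation} \label{potential}
U(\gamma)=I(\gamma)+\frac{1}{2}\E\log\{1+(g-\gamma)m(\gamma)\},\qquad\gamma\geq0.
\end{equation}
We write $\gamma_{*}$ for its smallest global minimizer. For every non-Gaussian input with zero mean and unit variance, we prove the following as $W\to\infty$.
\begin{itemize}
\item For every $L$ and $\epsilon>0$, OAMP with position-dependent variances attains a mean-square error (MSE) of at most $m(\gamma_{*})+\epsilon$. The number of iterations does not depend on $W$ (Theorem~\ref{thm_sat}).
\item The information rate $\mathcal{I}_{W}$ converges to $U(\gamma_{*})$ (Theorem~\ref{thm_opt}).
\item If the global minimizer is unique, which holds for all but countably many SNRs, then OAMP is Bayes-optimal up to an error that vanishes as $L\to\infty$ (Theorem~\ref{thm_opt}).
\end{itemize}
The fixed point need not be unique. Section~\ref{sec_example} shows that threshold saturation can reduce the MSE by an arbitrarily large factor for ordinary pulse-amplitude modulation (PAM).

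The proof has three parts. First, we establish state evolution for deterministic matrices whose resolvents have small off-diagonal entries. Related universality results appear in \cite{DLS,WZF,GJKP}, and position-dependent variances are studied for Gaussian matrices in \cite{XS}. Our argument combines the contraction criterion of Nualart and Peccati~\cite{NP} with a norm bound in the spirit of Mingo and Speicher~\cite{MS}. Second, we prove threshold saturation. The recursion involves the diagonal of a large inverse matrix, so it does not have the moving-average form treated in \cite{Yedla}. We instead slide a compactly supported subsolution, as is done for reaction--diffusion equations~\cite{AW}, and we construct that subsolution by submodular minimization~\cite{Topkis}. Third, we derive optimality by an area argument in the style of \cite{MT,BMDK}.

\section{State Evolution for Deterministic Matrices} \label{sec_SE}
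In this section, $\bs{y}=\bs{A}\bs{x}+\bs{w}$ for an arbitrary sequence of deterministic matrices $\bs{A}$ with $N\to\infty$ columns. The word ``bounded'' means bounded uniformly in $N$ and in all position indices, and $C$ denotes such a bound.

\begin{assumption} \label{ass_x}
The symbols are i.i.d.\ and independent of the noise. Their distribution is fixed and non-Gaussian, with zero mean and unit variance.
\end{assumption}

Let $f(s;\gamma)=\E[x\,|\,x+z/\sqrt{\gamma}=s]$ with $z\sim\mathcal{N}(0,1)$, and put
\[
\psi(\gamma)=\frac{1}{m(\gamma)}-\gamma.
\]
We use the following facts from \cite{GSV,GWSV}. The function $m$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Furthermore, $I'=m/2$, and $-m'$ is the second moment of the posterior variance. Thus, $m^{2}\psi'$ is the variance of the posterior variance, which vanishes only for Gaussian inputs. It follows that $\psi(0)=1$ and $\psi'>0$ on $(0,\infty)$. The denoiser $f$ is jointly continuous, and \cite[Proposition~2]{PW} together with Tweedie's formula gives
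\begin{equation} \label{growth}
|f(s;\gamma)|\leq4|s|+4.
\end{equation}

OAMP starts from $\bs{x}_{\B\to\A,0}=\bs{0}$ and $\kappa_{0}[i]=1$. In iteration $t$, module~A performs linear estimation with $\bs{K}_{t}=\mathrm{diag}(\kappa_{t})$:
\begin{gather*}
\bs{M}_{t}=(\bs{A}^{\T}\bs{A}+\bs{K}_{t})^{-1},\qquad
\bs{x}_{\A,t}=\bs{M}_{t}(\bs{A}^{\T}\bs{y}+\bs{K}_{t}\bs{x}_{\B\to\A,t}),\\
\gamma_{t}[i]=\frac{1}{M_{t}[i,i]}-\kappa_{t}[i],\qquad
x_{\A\to\B,t}[i]=\frac{x_{\A,t}[i]/M_{t}[i,i]-\kappa_{t}[i]x_{\B\to\A,t}[i]}{\gamma_{t}[i]}.
\end{gather*}
Module~B then denoises each symbol:
\begin{gather*}
x_{\B,t+1}[i]=f(x_{\A\to\B,t}[i];\gamma_{t}[i]),\qquad
\kappa_{t+1}[i]=\psi(\gamma_{t}[i]),\\
x_{\B\to\A,t+1}[i]=\frac{x_{\B,t+1}[i]/m(\gamma_{t}[i])-\gamma_{t}[i]x_{\A\to\B,t}[i]}{\kappa_{t+1}[i]}.
\end{gather*}
This is expectation propagation with each posterior variance replaced by its expectation. The precisions $\gamma_{t}$ and $\kappa_{t}$ do not depend on $\bs{y}$, and their updates form the state evolution recursion. They are not averaged over positions. The identity $1/\bs{X}^{-1}[i,i]=\min_{v[i]=1}\bs{v}^{\T}\bs{X}\bs{v}$ for positive definite $\bs{X}$ gives
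\begin{equation} \label{variational}
\gamma_{t}[i]=\min_{\bs{v}:\,v[i]=1}\Big\{\|\bs{A}\bs{v}\|^{2}+\sum_{j\neq i}\kappa_{t}[j]v^{2}[j]\Big\}.
\end{equation}

\begin{assumption} \label{ass_A}
There are constants $0<b\leq B$ such that $(\bs{A}^{\T}\bs{A})[i,i]\leq B$ and $\gamma_{0}[i]\geq b$ for all $i$ and all large $N$. For every fixed $t$,
\begin{equation} \label{incoherence}
\frac{1}{N}\sum_{i}\max_{j\neq i}|M_{t}[i,j]|\to0.
\end{equation}
\end{assumption}

By (\ref{variational}), the first sentence of this assumption implies $\gamma_{t}[i]\in[b,B]$ and $\kappa_{t}[i]\in[1,\bar{\kappa}]$ for all $t$, where $\bar{\kappa}=\psi(B)$.

\begin{theorem} \label{thm_SE}
Under Assumptions~\ref{ass_x} and~\ref{ass_A}, for every fixed $t$,
\begin{align}
\E\|\bs{x}_{\B,t+1}-\bs{x}\|^{2}&=\sum_{i}m(\gamma_{t}[i])+o(N), \label{SE_B}\\
\E\|\bs{A}(\bs{x}_{\A,t}-\bs{x})\|^{2}&=\Tr(\bs{A}\bs{M}_{t}\bs{A}^{\T})+o(N). \label{SE_A}
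\end{align}
\end{theorem}

To prepare for the proof, write $x[i]=\chi(\eta_{i})$, where $\chi$ is nondecreasing and the $\eta_{i}$ are independent standard Gaussians. Collect $\bs{\eta}$, $\bs{w}$, and a supply of auxiliary independent Gaussians into one standard Gaussian vector $\bs{\xi}$. For a tensor $X$ with $d$ slots, let $\J(X)=\sum X[k_{1},\ldots,k_{d}]\,{:}\xi_{k_{1}}\cdots\xi_{k_{d}}{:}$ be its multiple Wiener integral, where the colons denote the Wick product. We need three standard facts~\cite{Janson}.
\begin{itemize}
\item Integrals of different orders are orthogonal. For equal orders, $\E[\J(X)\J(Y)]$ is the sum of $\langle X,Y'\rangle$ over all slot permutations $Y'$ of $Y$.
\item The product $\J(X)\J(Y)$ is the sum, over all partial matchings between the slots of $X$ and those of $Y$, of the integrals of the contracted tensors.
\item On polynomials of bounded degree, the $L^{p}$ norms with $2\leq p<\infty$ are equivalent, with dimension-free constants.
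\end{itemize}

For a set $S$ of slots, let $X^{S}$ be the matrix obtained from $X$ by indexing the rows with the slots in $S$ and the columns with the remaining slots. Consider a family $(X_{i})_{i\in\D}$ of tensors of fixed order $d\geq1$. We call it \emph{tame} if
\[
\sum_{i}X_{i}^{S}(X_{i}^{S})^{\T}\preceq C\bs{I}\quad\text{for every nonempty }S.
\]
Taking $S$ to be the set of all slots shows that $\|X_{i}\|_{\F}$ is then bounded. We call the family \emph{flat} if $\max_{i}\|X_{i}^{S}\|\to0$ for every nonempty proper subset $S$, where $\|\cdot\|$ is the operator norm. An orthonormal family of vectors is both tame and flat.

\begin{lemma} \label{lem_tensor}
Let $(X_{i})$ and $(Y_{i})$ be tame.
\begin{enumerate}
\item[(a)] If $\|\bs{T}\|$ is bounded, then $(\sum_{j}T[i,j]X_{j})_{i}$ is tame.
\item[(b)] The family $(X_{i}\otimes Y_{i})$ is tame.
\item[(c)] For all real numbers $a_{j}$ and every nonempty proper subset $R$ of the slots,
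$\|(\sum_{j}a_{j}X_{j}\otimes Y_{j})^{R}\|\leq C\max_{j}|a_{j}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\sum_{i}\|\sum_{j}T[i,j](X_{j}^{S})^{\T}\bs{v}\|^{2}\leq\|\bs{T}\|^{2}\sum_{j}\|(X_{j}^{S})^{\T}\bs{v}\|^{2}$.

Write $(X_{j}\otimes Y_{j})^{R}=X_{j}^{S}\otimes Y_{j}^{S'}$. For (b), we may assume by symmetry that $S$ is nonempty. The claim then follows from $Y_{j}^{S'}(Y_{j}^{S'})^{\T}\preceq C\bs{I}$.

For (c), after exchanging $X$ and $Y$ if necessary, both $S$ and the complement of $S'$ are nonempty. We have
\[
\Big|\bs{v}^{\T}\sum_{j}a_{j}(X_{j}^{S}\otimes Y_{j}^{S'})\bs{v}'\Big|
\leq\max_{j}|a_{j}|\sum_{j}\|(X_{j}^{S}\otimes\bs{I})^{\T}\bs{v}\|\,\|(\bs{I}\otimes Y_{j}^{S'})\bs{v}'\|.
\]
Now apply the Cauchy--Schwarz inequality, and use tameness for $S$ and for the complement of $S'$.
\end{proof}

We define two classes of random vectors. The sums over $\alpha$ below have a fixed number of terms. A vector $\bs{\zeta}$ is \emph{standard} if $\zeta_{i}=\sum_{\alpha}\J(X_{\alpha,i})$ for tame and flat families, and
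\[
\E\zeta_{i}^{2}=1,\qquad\max_{i\neq j}|\E\zeta_{i}\zeta_{j}|\to0,\qquad\max_{i,j}|\E\zeta_{i}\eta_{j}|\to0.
\]
For $\bs{K}=\mathrm{diag}(\kappa)$ with $\kappa[i]\in[1,\bar{\kappa}]$, a vector $\bs{u}$ is \emph{$\kappa$-white} if
\begin{equation} \label{white}
u_{i}=c_{i}\eta_{i}+\sum_{\alpha}\J(X_{\alpha,i}\otimes Y_{\alpha,i}),\qquad
\|\E[\bs{u}\bs{u}^{\T}]-\bs{K}^{-1}\|_{\F}^{2}=o(N),
\end{equation}
with bounded constants $c_{i}$ and tame families. Such a vector is uncorrelated with $\bs{w}$.

\begin{lemma} \label{lem_wick}
Let $\bs{\zeta}$ be standard, and let $z$ and $\eta$ be independent standard Gaussians.
\begin{enumerate}
\item[(a)] Uniformly in $i\neq j$, each joint moment of $(\zeta_{i},\eta_{i},\zeta_{j},\eta_{j})$ converges to that of four independent standard Gaussians.
\item[(b)] Let $p_{i}$ be polynomials with bounded degrees and coefficients that satisfy $\E p_{i}(z,\eta)=\E[zp_{i}(z,\eta)]=0$ and $\E p_{i}^{2}(z,\eta)=1/\kappa[i]$. Then, there is a $\kappa$-white $\bs{u}$ with $\max_{i}\E\{p_{i}(\zeta_{i},\eta_{i})-u_{i}\}^{2}\to0$.
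\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_{0},\ldots,X_{r}$ be members of tame and flat families. We claim that, uniformly in the choice of the members and in every $L^{p}$,
\begin{equation} \label{wick}
\J(X_{0})\J\Big(\bigotimes_{k=1}^{r}X_{k}\Big)
=\J\Big(\bigotimes_{k=0}^{r}X_{k}\Big)
+\sum_{l=1}^{r}\E[\J(X_{0})\J(X_{l})]\,\J\Big(\bigotimes_{k\neq0,l}X_{k}\Big)+o(1).
\end{equation}
In the product formula, the displayed terms come from the empty matching and from the bijections between the slots of $X_{0}$ and those of a single $X_{l}$. Every other matching contracts $X_{0}$ with some $X_{l}$ along a nonempty proper subset of the slots of one of these two tensors. By flatness, this contraction has Frobenius norm $o(1)$. Contracting further with the other factors multiplies the norm by at most a constant. This proves (\ref{wick}).

Let $\mathrm{He}_{k}$ be the monic Hermite polynomials. Applied multilinearly to $\zeta_{i},\eta_{i},\zeta_{j},\eta_{j}$, whose covariance matrix tends to the identity, (\ref{wick}) reproduces the recursion $s\mathrm{He}_{k}(s)=\mathrm{He}_{k+1}(s)+k\mathrm{He}_{k-1}(s)$ in each variable. By induction on the degree, a product of Hermite polynomials in these variables equals, up to $o(1)$, the Wiener integral of the corresponding tensor product of their kernels. Every nonconstant product therefore has mean $o(1)$, which proves (a).

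For (b), expand $p_{i}$ in the basis $\mathrm{He}_{k}(z)\mathrm{He}_{l}(\eta)$ and define $u_{i}$ by making this replacement in each term. The terms $(k,l)=(0,0)$ and $(1,0)$ are absent. By Lemma~\ref{lem_tensor}(a) and (b), $u_{i}$ has the form in (\ref{white}). By part (a), the entries of $\bs{E}=\E[\bs{u}\bs{u}^{\T}]-\bs{K}^{-1}$ tend to zero uniformly.

It remains to bound the absolute row sums of $\bs{E}$. For arbitrary signs $a_{j}$, the quantity $\E[u_{i}\sum_{j}a_{j}u_{j}]-a_{i}c_{i}^{2}$ is a sum of boundedly many terms
\[
\bs{v}^{\T}\Big(\sum_{j}a_{j}X_{\alpha',j}\otimes Y_{\alpha',j}\Big)^{R}\bs{v}',
\]
where $R$ is nonempty and proper, and $\bs{v}$ and $\bs{v}'$ are rearrangements of $X_{\alpha,i}$ and $Y_{\alpha,i}$. These terms are bounded by Lemma~\ref{lem_tensor}(c). Hence, $\sum_{j}|E[i,j]|\leq C$ and $\|\bs{E}\|_{\F}^{2}\leq CN\max_{i,j}|E[i,j]|=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_SE}]
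Let $\av{\bs{v}}^{2}=\limsup N^{-1}\E\|\bs{v}\|^{2}$. Define the errors $\bs{q}_{t}=\bs{x}_{\B\to\A,t}-\bs{x}$ and $z_{t}[i]=\sqrt{\gamma_{t}[i]}(x_{\A\to\B,t}[i]-x[i])$. We prove by induction that, to any accuracy in $\av{\cdot}$, the vector $\bs{q}_{t}$ can be approximated by $\kappa_{t}$-white vectors and $\bs{z}_{t}$ by standard vectors.

For $q_{0}[i]=-\chi(\eta_{i})$, truncate the Hermite expansion of $-\chi$, rescale it to unit variance, and apply Lemma~\ref{lem_wick}(b) with auxiliary Gaussians as $\bs{\zeta}$.

\emph{Module A.} We drop the index $t$. Let $\bs{\Delta}$ be the diagonal part of $\bs{M}$, and let $\bs{D}$ be diagonal with entries $1/(\sqrt{\gamma[i]}M[i,i])$. The update rules give
\[
\bs{z}=\bs{T}\bs{q}+\bs{Q}\bs{w},\qquad
\bs{T}=\bs{D}(\bs{M}-\bs{\Delta})\bs{K},\qquad
\bs{Q}=\bs{D}\bs{M}\bs{A}^{\T}.
\]
Both matrices have bounded norms, because $\|\bs{M}\|\leq1$ and $\|\bs{A}\bs{M}\|\leq1$. Let $\bs{u}$ be a $\kappa$-white approximation of $\bs{q}$ with covariance $\bs{K}^{-1}+\bs{E}$. The vector $\tilde{\bs{z}}=\bs{T}\bs{u}+\bs{Q}\bs{w}$ satisfies $\av{\bs{z}-\tilde{\bs{z}}}\leq C\av{\bs{q}-\bs{u}}$, and
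\begin{equation} \label{covariance}
\E[\tilde{\bs{z}}\tilde{\bs{z}}^{\T}]
=\bs{D}(\bs{M}-\bs{\Delta}\bs{K}\bs{M}-\bs{M}\bs{K}\bs{\Delta}+\bs{\Delta}\bs{K}\bs{\Delta})\bs{D}+\bs{T}\bs{E}\bs{T}^{\T}.
\end{equation}
The first matrix on the right has unit diagonal, and its off-diagonal entries are $O(|M[i,j]|)$. The second has squared Frobenius norm $o(N)$.

By (\ref{incoherence}), there is a sequence $\epsilon_{N}\to0$ such that all but $o(N)$ indices $i$ are \emph{good}, meaning that $\max_{j\neq i}|M[i,j]|$ and the norm of the $i$th row of $\bs{T}\bs{E}\bs{T}^{\T}$ are both at most $\epsilon_{N}$. For good $i$, let $\zeta_{i}$ be $\tilde{z}_{i}$ normalized to unit variance. For the other indices, let $\zeta_{i}$ be an unused auxiliary Gaussian. Then, (\ref{covariance}) gives $\av{\tilde{\bs{z}}-\bs{\zeta}}=0$.

The first-order kernels of $\bs{\zeta}$ are the rows of a matrix with bounded norm, so they are tame. The higher-order kernels are tame by Lemma~\ref{lem_tensor}(a) and (b). They are flat by Lemma~\ref{lem_tensor}(c), because $T[i,i]=0$ and hence $\max_{j}|T[i,j]|\leq C\epsilon_{N}$ for good $i$. The conditions on correlations follow from (\ref{covariance}) and from $\E\tilde{z}_{i}\eta_{j}=T[i,j]c_{j}$. Thus, $\bs{\zeta}$ is standard.

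To obtain (\ref{SE_A}), replace $\bs{q}$ by $\bs{u}$ in $\bs{A}(\bs{x}_{\A}-\bs{x})=\bs{A}\bs{M}(\bs{A}^{\T}\bs{w}+\bs{K}\bs{q})$. The error in $\av{\cdot}$ is arbitrarily small, and the mean square of the result is $\Tr(\bs{A}\bs{M}\bs{A}^{\T})+O(\sqrt{N}\|\bs{E}\|_{\F})$.

\emph{Module B.} Define
\[
e_{\gamma}(z,\eta)=f\Big(\chi(\eta)+\frac{z}{\sqrt{\gamma}};\gamma\Big)-\chi(\eta),\qquad
\phi_{\gamma}(z,\eta)=\frac{e_{\gamma}(z,\eta)/m(\gamma)-\sqrt{\gamma}z}{\psi(\gamma)}.
\]
With $\gamma=\gamma_{t}[i]$, we have $x_{\B,t+1}[i]-x[i]=e_{\gamma}(z_{t}[i],\eta_{i})$ and $q_{t+1}[i]=\phi_{\gamma}(z_{t}[i],\eta_{i})$. For independent standard Gaussian arguments, $\E e_{\gamma}=0$ and $\E e_{\gamma}^{2}=m(\gamma)$, while the orthogonality principle gives $\E[ze_{\gamma}]=\sqrt{\gamma}m(\gamma)$. Therefore,
\begin{equation} \label{orthogonal}
\E\phi_{\gamma}=\E[z\phi_{\gamma}]=0,\qquad\E\phi_{\gamma}^{2}=1/\psi(\gamma).
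\end{equation}

We first replace $\bs{z}_{t}$ by a standard approximation $\bs{\zeta}$. By continuity and (\ref{growth}), for all $\epsilon,R>0$ there is a constant $C_{\epsilon,R}$ such that, for all $s$, $s'$, and $\gamma\in[b,B]$,
\[
|f(s;\gamma)-f(s';\gamma)|\leq\epsilon+C_{\epsilon,R}|s-s'|+8(1+|s'|)1\{|s'|>R\}.
\]
Take $s'=x[i]+\zeta_{i}/\sqrt{\gamma}$. Since $\E\zeta_{i}^{4}\to3$, the asymptotic mean square of the last term is small for large $R$, with a bound that does not depend on $\bs{\zeta}$. Choosing $\epsilon$ and $R$ first and $\bs{\zeta}$ afterwards makes the replacement error arbitrarily small.

Next, $\{\phi_{\gamma}:\gamma\in[b,B]\}$ is compact in Gaussian $L^{2}$, so its Hermite truncations converge uniformly in $\gamma$. Let $p_{\gamma}$ be a truncation of high degree, rescaled to satisfy (\ref{orthogonal}). The second moments of $e_{\gamma}$ and of $\phi_{\gamma}-p_{\gamma}$ at $(\zeta_{i},\eta_{i})$ converge to their Gaussian values, uniformly in $i$ and $\gamma$. Indeed, Lemma~\ref{lem_wick}(a) gives weak convergence, the functions are jointly continuous away from the countably many jumps of $\chi$, and their squares are uniformly integrable by (\ref{growth}). This proves (\ref{SE_B}). Applying Lemma~\ref{lem_wick}(b) to the polynomials $p_{\gamma_{t}[i]}$ completes the induction.
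\end{proof}

\section{Orthogonal AMP for Long Channels} \label{sec_main}
We return to (\ref{ISI}), with one deterministic channel for each $W$. Define the frequency response and the power response by
\[
H_{W}(\nu)=\sum_{k=0}^{W}h[k]e^{-2\pi\mathrm{j}k\nu},\qquad g_{W}(\nu)=|H_{W}(\nu)|^{2}.
\]
Integrals in $\nu$ are taken over $[0,1]$.

\begin{assumption}[Rich scattering] \label{ass_h}
We have $C_{0}=\sup_{W}\int g_{W}^{2}d\nu<\infty$. For $\nu$ uniform on $[0,1]$, the finite-dimensional distributions of $u\mapsto g_{W}(\nu+u/W)$ converge to those of a stationary process $\{g(u):u\in\mathbb{R}\}$. This process is stochastically continuous, weakly mixing, and not identically zero.
\end{assumption}

We write $g=g(0)$. Weak mixing is used in the following form: for every bounded continuous $\Psi$, the centered version of the process $\Psi(g(u+u_{1}),\ldots,g(u+u_{r}))$ has a spectral measure without atoms. Informally, the response decorrelates over frequency separations much larger than $1/W$. The standard uncorrelated-scattering model has this property.

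\begin{proposition} \label{prop_taps}
Let $p\geq0$ be a bounded measurable function on $[0,1]$ with $\int p>0$. Let $h[0]=h_{0}$ be a constant, and let $h[1],\ldots,h[W]$ be independent centered Gaussians with variances $\sigma_{k}^{2}=\int_{(k-1)/W}^{k/W}p(\theta)d\theta$. Then, Assumption~\ref{ass_h} holds almost surely, with $g=|h_{0}+Z|^{2}$ for a circularly symmetric complex Gaussian $Z$ of variance $\int p$.
\end{proposition}
\begin{proof}
For fixed $\nu$, the process $u\mapsto H_{W}(\nu+u/W)-h_{0}$ is Gaussian. Its covariance converges to $\int p(\theta)e^{-2\pi\mathrm{j}\theta(u-u')}d\theta$. Its pseudo-covariance has mean square $\sum_{k}\sigma_{k}^{4}=O(1/W)$ over $\nu$. Let $Z(u)$ be the circularly symmetric Gaussian process with the limiting covariance. This covariance is continuous and vanishes at infinity, so $Z$ is mixing~\cite{Maruyama}. Hence, so is $g(u)=|h_{0}+Z(u)|^{2}$.

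For bounded Lipschitz $\Psi$, the mean of $\int\Psi((H_{W}(\nu+u_{l}/W))_{l\leq r})d\nu$ therefore converges to $\E\Psi((h_{0}+Z(u_{l}))_{l\leq r})$. By Parseval's identity, this integral is an $O(W^{-1/2})$-Lipschitz function of the standardized taps. Gaussian concentration and the Borel--Cantelli lemma give almost sure convergence, simultaneously for a countable convergence-determining class of $\Psi$ and for all rational $u_{l}$.

Similarly, $\|H_{W}\|_{L^{4}}$ has bounded mean and is $O(W^{-1/4})$-Lipschitz, by the Hausdorff--Young and H\"older inequalities. Thus, $C_{0}<\infty$ almost surely. Finally, the bound $\|H_{W}(\cdot+u/W)-H_{W}\|_{L^{2}}\leq2\pi|u|\,\|H_{W}\|_{L^{2}}$ extends the convergence to all real $u_{l}$.
\end{proof}

We next record the basic properties of the potential (\ref{potential}). It can be written as
\[
U(\gamma)=V(\gamma)+\tfrac{1}{2}\E\log\{g+\psi(\gamma)\},\qquad
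V(\gamma)=I(\gamma)+\tfrac{1}{2}\log m(\gamma).
\]
From $I'=m/2$ and $1/m=\gamma+\psi$, we obtain
\begin{equation} \label{derivative}
V'=-\frac{\psi'm}{2},\qquad
U'=\frac{\psi'}{2}\Big(\E\frac{1}{g+\psi}-m\Big).
\end{equation}
Thus, $U'<0$ near zero, and Jensen's inequality gives $U'>0$ for $\gamma>\E g$. The global minimizers therefore form a nonempty compact subset of $(0,\E g]$, and they solve
\begin{equation} \label{fixed_point}
m(\gamma)=\E\frac{1}{g+\psi(\gamma)}.
\end{equation}
This is the fixed-point equation of OAMP for orthogonally invariant matrices. At its solutions, $U$ coincides with the replica potential of \cite{TUK,TCVS,LFSW}.

\begin{theorem}[Threshold saturation] \label{thm_sat}
Suppose that Assumptions~\ref{ass_x} and~\ref{ass_h} hold. For every $\gamma_{\circ}\in(0,\gamma_{*})$, there is a constant $C_{1}$ with the following property. For all fixed integers $L\geq1$ and $t\geq C_{1}L$, we have $\min_{i\in\D}\kappa_{t}[i]\geq\psi(\gamma_{\circ})$ for all large $W$, and
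\[
\limsup_{W\to\infty}N^{-1}\E\|\bs{x}_{\B,t}-\bs{x}\|^{2}\leq m(\gamma_{\circ}).
\]
\end{theorem}

\begin{theorem}[Information rate and Bayes-optimality] \label{thm_opt}
Suppose that Assumptions~\ref{ass_x} and~\ref{ass_h} hold.
\begin{enumerate}
\item[(a)] The information rate (\ref{rate}) satisfies $\lim_{W\to\infty}\mathcal{I}_{W}=\min_{\gamma\geq0}U(\gamma)$.
\item[(b)] Suppose also that $U$ has a unique global minimizer. For every $\epsilon>0$ and every sufficiently large $L$, there is a number of iterations $t$ such that
\begin{gather*}
\limsup_{W\to\infty}\big|N^{-1}\E\|\E[\bs{x}|\bs{y}]-\bs{x}\|^{2}-m(\gamma_{*})\big|\leq\epsilon,\\
\limsup_{W\to\infty}N^{-1}\E\|\bs{x}_{\B,t}-\E[\bs{x}|\bs{y}]\|^{2}\leq\epsilon.
\end{gather*}
\item[(c)] When the taps are multiplied by $\sqrt{s}$, the global minimizer is unique for all but countably many $s>0$.
\end{enumerate}
\end{theorem}

The expectations are over the symbols and the noise, with the channel fixed. For fixed $L$, one iteration costs $O(W^{2})$ arithmetic operations per symbol, even with direct matrix inversion, together with one evaluation of $f$ and $m$ per symbol. For inputs in $\{\pm1\}$, a decision that disagrees with the sign of $\E[x[i]|\bs{y}]$ adds $|\E[x[i]|\bs{y}]|$ to the conditional error probability. Part (b) thus implies that the bit error rate of $\mathrm{sign}(\bs{x}_{\B,t})$ is asymptotically within $\sqrt{\epsilon}$ of that of the optimal bitwise equalizer~\cite{BCJR}.

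\section{Proof of Threshold Saturation} \label{sec_sat}
Let $\bs{G}$ be the convolution operator on $\ell^{2}(\Z)$ with symbol $g_{W}$. Its entries vanish for $|i-j|>W$, and its restriction $\bs{G}_{\D}$ to $\D$ equals $\bs{A}^{\T}\bs{A}$. Put $B=\sqrt{C_{0}}$ and $\bar{\kappa}=\psi(B)$, so that $G[i,i]\leq B$ and $\gamma_{*}\leq\E g\leq B$. For $\kappa:\Z\to[1,\infty]$, define
\[
\Gamma(\kappa)[i]=\inf_{\bs{v}:\,v[i]=1}\Big\{\bs{v}^{\T}\bs{G}\bs{v}+\sum_{j\neq i}\kappa[j]v^{2}[j]\Big\},
\]
with the convention $\infty\cdot0=0$. The map $\Gamma$ is monotone, is at most $B$, and commutes with the shift $(\mathsf{S}\kappa)[i]=\kappa[i-1]$. By (\ref{variational}), state evolution is
\begin{equation} \label{SE_line}
\gamma_{t}=\Gamma(\kappa_{t})\ \text{ and }\ \kappa_{t+1}=\psi(\gamma_{t})\ \text{ on }\D,\qquad\kappa_{t}=\infty\ \text{ outside }\D.
\end{equation}
For bounded $\kappa$, write $\bs{K}=\mathrm{diag}(\kappa)$ and $\bs{M}=(\bs{G}+\bs{K})^{-1}$. Then,
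\begin{equation} \label{Gamma_der}
\Gamma(\kappa)[i]=\frac{1}{M[i,i]}-\kappa[i],\qquad
\frac{\partial\Gamma(\kappa)[i]}{\partial\kappa[j]}=\frac{M^{2}[i,j]}{M^{2}[i,i]}1\{j\neq i\}.
\end{equation}

\subsection{Delocalization}
A sequence of functions $d:\Z\to\mathbb{R}$, indexed by $W$, is called \emph{regular} if $\sup|d|$ and $\mathrm{TV}(d)=\sum_{i}|d[i]-d[i-1]|$ are bounded in $W$. A sequence of operators $\bs{X}$ is called \emph{delocalized} if, for every sequence $r_{W}=o(W)$,
\[
\sup_{i}\ \sup_{J}\sum_{j\in J\setminus\{i\}}|X[j,i]|^{2}\to0,
\]
where $J$ ranges over the intervals with at most $r_{W}$ points.

\begin{lemma} \label{lem_deloc}
Every fixed polynomial in regular diagonal operators and in operators $\varphi(\bs{G})$, with $\varphi$ bounded and continuous, is delocalized. The same holds for operator-norm limits of such polynomials, provided that the convergence is uniform in $W$.
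\end{lemma}
\begin{proof}
It suffices to treat a single product $\bs{X}$. Suppose that delocalization fails along a subsequence, with indices $i_{W}$ and intervals $J_{W}$. Shifts preserve regularity and commute with $\bs{G}$, so we may take $i_{W}=0$. By Helly's selection theorem, we may also assume that $d[\lfloor\theta W\rfloor]\to d_{\infty}(\theta)$ for all $\theta\in\mathbb{R}$, for each diagonal factor $d$ in $\bs{X}$.

Let $\mathcal{V}_{0}$ be the linear space of sequences of vectors $\bs{v}\in\ell^{2}(\Z)$ that consist of the Fourier coefficients of
\[
\Psi_{W}(\nu)=\Psi\big(g_{W}(\nu+u_{1}/W),\ldots,g_{W}(\nu+u_{r}/W)\big).
\]
Here, $r$, the $u_{l}$, and the bounded continuous complex function $\Psi$ do not depend on $W$. Let $\mathcal{V}$ be the closure of $\mathcal{V}_{0}$ in the seminorm $\limsup_{W}\|\bs{v}\|$.

For $\bs{v}\in\mathcal{V}_{0}$, consider the measure $\mu_{W}=\sum_{k\neq0}|v[k]|^{2}\delta_{k/W}$ on $\mathbb{R}$. Its Fourier transform is
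\[
\int\Psi_{W}(\nu+u/W)\overline{\Psi_{W}(\nu)}\,d\nu-\Big|\int\Psi_{W}\,d\nu\Big|^{2}.
\]
By Assumption~\ref{ass_h} and L\'evy's continuity theorem, $\mu_{W}$ converges weakly to a finite measure $\mu$ without atoms. The distribution functions therefore converge uniformly, and
\begin{equation} \label{small_mass}
\sum_{k\in J_{W}\setminus\{0\}}|v[k]|^{2}\to0.
\end{equation}
Property (\ref{small_mass}) extends to all of $\mathcal{V}$.

The space $\mathcal{V}_{0}$ contains the unit vector $\bs{e}_{0}$. It is invariant under $\varphi(\bs{G})$, which multiplies $\Psi_{W}$ by $\varphi(g_{W})$. It is also invariant under multiplication of $v[k]$ by $e^{2\pi\mathrm{j}uk/W}$, which translates $\Psi_{W}$.

Now take $\bs{v}\in\mathcal{V}_{0}$ and a diagonal factor $d$. Choose a trigonometric polynomial $P$, with real frequencies, such that $\int|d_{\infty}-P|^{2}d\mu\leq\epsilon$. The vector
\[
v'[k]=P(k/W)v[k]+1\{k=0\}\,(d_{\infty}(0)-P(0))\lim_{W}v[0]
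\]
belongs to $\mathcal{V}_{0}$, and
\[
\sum_{k}|d[k]v[k]-v'[k]|^{2}=\int|d[\lfloor\theta W\rfloor]-P(\theta)|^{2}\mu_{W}(d\theta)+o(1).
\]
The integrands are uniformly bounded and have uniformly bounded variation on each compact interval. Tightness and integration by parts thus allow us to replace $\mu_{W}$ by $\mu$. By dominated convergence, the limit is at most $\epsilon$.

Consequently, every factor of $\bs{X}$ preserves $\mathcal{V}$. Thus, $\bs{X}\bs{e}_{0}$ satisfies (\ref{small_mass}), which is a contradiction.
\end{proof}

In particular, $(\bs{G}+\bs{K})^{-1}$ is delocalized whenever $\kappa$ is regular with values in $[1,\bar{\kappa}]$. Indeed, with $\bs{R}=(\bs{G}+\bar{\kappa}\bs{I})^{-1}$, it equals the uniformly convergent series $\sum_{k\geq0}\bs{R}\{(\bar{\kappa}\bs{I}-\bs{K})\bs{R}\}^{k}$.

\begin{lemma} \label{lem_ass}
Under Assumptions~\ref{ass_x} and~\ref{ass_h}, the matrices in (\ref{ISI}) satisfy Assumption~\ref{ass_A}.
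\end{lemma}
\begin{proof}
By monotonicity, $\gamma_{0}[i]\geq\Gamma(1)[i]=\{\int(g_{W}+1)^{-1}d\nu\}^{-1}-1$. The right-hand side has a positive limit, which provides $b$.

We show by induction that the variation of $\kappa_{t}$ within $\D$ is bounded in $W$. Extend $\bs{M}_{t}$ by zeros to $\Z\times\Z$. Changing one precision from $\kappa$ to $\kappa'$, with infinite values allowed, changes this matrix by a matrix of rank at most one and norm at most $\min\{1,|\kappa-\kappa'|\}$. Pass from $\kappa_{t}$ to $\mathsf{S}\kappa_{t}$ one position at a time, and bound the diagonal of the total change by its trace norm. This yields
\[
\sum_{i}|M_{t}[i,i]-M_{t}[i-1,i-1]|\leq2+\sum_{i=2}^{N}|\kappa_{t}[i]-\kappa_{t}[i-1]|.
\]
Since $M_{t}[i,i]\geq1/(B+\bar{\kappa})$ on $\D$ and $\psi$ is Lipschitz on $[b,B]$, the induction step follows.

Fix $\beta>0$. Let $\bs{G}'$ have symbol $\min\{g_{W},\beta\}$, and put $\bs{M}'=(\bs{G}'_{\D}+\bs{K}_{t})^{-1}$. Let $\bs{\Pi}$ be the projection onto $\D$, and let $\bs{K}'$ extend $\bs{K}_{t}$ by ones. Both are regular. The matrix $\bs{M}'$ is the block on $\D$ of the inverse of $\bs{\Pi}\bs{G}'\bs{\Pi}+\bs{K}'$, whose spectrum lies in $[1,\beta+\bar{\kappa}]$. Approximating the inverse by polynomials and applying Lemma~\ref{lem_deloc} gives $\max_{i\neq j}|M'[i,j]|\to0$.

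Finally, $\bs{M}'-\bs{M}_{t}=\bs{M}'(\bs{G}-\bs{G}')_{\D}\bs{M}_{t}$ has operator norm at most one. Its trace norm is at most $\Tr(\bs{G}-\bs{G}')_{\D}\leq NC_{0}/\beta$. Hence, $\|\bs{M}'-\bs{M}_{t}\|_{\F}^{2}\leq NC_{0}/\beta$, and the limit superior in (\ref{incoherence}) is at most $\sqrt{C_{0}/\beta}$. Let $\beta\to\infty$.
\end{proof}

\subsection{A Subsolution with Compact Support}
The next lemma constructs an SNR profile that sustains itself with a positive margin, without any help from outside its support.

\begin{lemma} \label{lem_bump}
For every $\gamma_{\circ}\in(0,\gamma_{*})$, there are $\delta>0$ and an integer $\Lambda$ with the following property. For all large $W$, there is a profile $a:\Z\to[0,B]$, supported in $\{1,\ldots,2\Lambda W\}$, such that
\begin{enumerate}
\item[(a)] $\Gamma(\psi(a))[i]\geq a[i]+\delta$ whenever $a[i]>0$;
\item[(b)] $\max_{i}a[i]>\gamma_{\circ}$;
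\item[(c)] $\mathrm{TV}(\psi(a))\leq4\bar{\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\kappa:\Z\to[1,\bar{\kappa}]$ equal to one outside a finite set, define
\[
F(\kappa)=\log\det\{\bs{I}+(\bs{K}-\bs{I})(\bs{G}+\bs{I})^{-1}\}.
\]
The determinant is finite-dimensional, since $\bs{K}-\bs{I}$ has finite rank. Its derivatives are $\partial F/\partial\kappa[i]=M[i,i]$ and $\partial^{2}F/\partial\kappa[i]\partial\kappa[j]=-M^{2}[i,j]$. For finitely supported $a:\Z\to[0,B]$, define the energy
\[
\Phi(a)=\frac{1}{2}F(\psi(a))+\sum_{i}V_{\delta}(a[i]),\qquad
V_{\delta}(\gamma)=-\frac{1}{2}\int_{0}^{\gamma}\frac{\psi'(v)\,dv}{v+\delta+\psi(v)}.
\]
The energy is shift-invariant. Since the mixed derivatives of $F$ are nonpositive and $\psi$ is increasing, it is also submodular:
\begin{equation} \label{submodular}
\Phi(a\vee a')+\Phi(a\wedge a')\leq\Phi(a)+\Phi(a').
\end{equation}
Among the minimizers of $\Phi$ over profiles supported in $J_{\ell}=\{1,\ldots,\ell\}$, let $a_{\ell}$ be one with the largest sum of entries.

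\emph{Property (a).} If $a_{\ell}[i]>0$, then the derivative of $\Phi$ in this coordinate is nonpositive. By (\ref{Gamma_der}), with $\kappa=\psi(a_{\ell})$, this derivative equals
\[
\frac{\psi'(a_{\ell}[i])}{2}\Big(\frac{1}{\Gamma(\kappa)[i]+\kappa[i]}-\frac{1}{a_{\ell}[i]+\delta+\kappa[i]}\Big).
\]
Thus, every $a_{\ell}$ satisfies (a).

\emph{Property (b).} We compare $\Phi$ with the scalar function
\[
\tilde{U}(\gamma)=V_{\delta}(\gamma)+\frac{1}{2}\int\log\frac{g_{W}+\psi(\gamma)}{g_{W}+1}\,d\nu.
\]
Let $\bs{M}_{\tau}=(\bs{G}+\mathrm{diag}(\kappa\wedge\tau))^{-1}$ and $\bs{R}=(\bs{G}+\tau\bs{I})^{-1}$. Differentiating along the path $\tau\mapsto\kappa\wedge\tau$ gives
\begin{equation} \label{layer}
F(\kappa)=\int_{1}^{\bar{\kappa}}\sum_{i:\,\kappa[i]>\tau}M_{\tau}[i,i]\,d\tau.
\end{equation}
Since $\bs{M}_{\tau}\succeq\bs{R}$ and $R[i,i]=\int(g_{W}+\tau)^{-1}d\nu$, we obtain
\begin{equation} \label{energy_lower}
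\Phi(a)\geq\sum_{i}\tilde{U}(a[i]).
\end{equation}

For an upper bound, take the step profile $\gamma_{*}1_{J_{\ell}}$. Let $\bs{\Pi}$ be the projection onto $J_{\ell}$, and put $\bs{\Pi}'=\bs{I}-\bs{\Pi}$. For $1\leq\tau<\psi(\gamma_{*})$, the resolvent identity gives
\[
\bs{M}_{\tau}=\bs{R}+(\tau-1)\bs{R}\bs{\Pi}'\bs{R}+(\tau-1)^{2}\bs{R}\bs{\Pi}'\bs{M}_{\tau}\bs{\Pi}'\bs{R}.
\]
Using $\|\bs{M}_{\tau}\|\leq1$, and then the commutator identity $[\bs{R},\bs{\Pi}]=-\bs{R}[\bs{G},\bs{\Pi}]\bs{R}$, we find
\[
\Tr\{\bs{\Pi}(\bs{M}_{\tau}-\bs{R})\bs{\Pi}\}\leq\tau^{2}\|\bs{\Pi}'\bs{R}\bs{\Pi}\|_{\F}^{2}\leq\tau^{-2}\|\bs{\Pi}'\bs{G}\bs{\Pi}\|_{\F}^{2}.
\]
Moreover, $\|\bs{\Pi}'\bs{G}\bs{\Pi}\|_{\F}^{2}\leq\sum_{k}|k|G^{2}[0,k]\leq C_{0}W$. Substitution into (\ref{layer}) yields
\begin{equation} \label{energy_upper}
\Phi(\gamma_{*}1_{J_{\ell}})\leq\ell\,\tilde{U}(\gamma_{*})+C_{0}W/2.
\end{equation}

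The gap $\Delta=\min_{[0,\gamma_{\circ}]}U-U(\gamma_{*})$ is positive, because $\gamma_{*}$ is the smallest global minimizer. By (\ref{derivative}), $|V_{\delta}-V|\leq\delta\bar{\kappa}/2$ on $[0,B]$. We can therefore fix $\delta>0$ such that $|\tilde{U}-U+U(0)|\leq\Delta/4$ on $[0,B]$ for all large $W$. Fix also an integer $\Lambda>C_{0}/\Delta$. If $\ell\geq\Lambda W$ and $a\leq\gamma_{\circ}$ is supported in $J_{\ell}$, then (\ref{energy_lower}) and (\ref{energy_upper}) give
\[
\Phi(a)-\Phi(\gamma_{*}1_{J_{\ell}})\geq(\ell\Delta-C_{0}W)/2>0.
\]
Such a profile is not a minimizer. Hence, $a_{\ell}$ satisfies (b) for all $\ell\geq\Lambda W$.

\emph{Property (c).} Let $a$ be either $a_{\ell}$ or $\mathsf{S}a_{\ell}$. It minimizes $\Phi$ over the profiles supported in a subinterval of $J_{\ell+1}$, so that $\Phi(a\wedge a_{\ell+1})\geq\Phi(a)$. By (\ref{submodular}), $a\vee a_{\ell+1}$ is a minimizer on $J_{\ell+1}$. The choice of $a_{\ell+1}$ then forces $a\leq a_{\ell+1}$.

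Put $n_{\ell}=\sum_{i}\{\psi(a_{\ell}[i])-1\}$, which lies in $[0,\bar{\kappa}\ell]$. Both $\psi(a_{\ell})$ and its shift lie below $\psi(a_{\ell+1})$, at $\ell^{1}$ distance $n_{\ell+1}-n_{\ell}$ from it. Therefore,
\[
\mathrm{TV}(\psi(a_{\ell}))\leq2(n_{\ell+1}-n_{\ell}).
\]
The $\Lambda W$ increments with $\Lambda W\leq\ell<2\Lambda W$ sum to at most $2\bar{\kappa}\Lambda W$, so one of them is at most $2\bar{\kappa}$. The corresponding $a_{\ell}$ has all three properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sat}}
Take $a$ from Lemma~\ref{lem_bump}, and put $\kappa=\psi(a)$. We claim that there is $c>0$ such that, for all large $W$,
\begin{equation} \label{shift}
\sup_{i}|\Gamma(\mathsf{S}^{r}\kappa)[i]-\Gamma(\kappa)[i]|\leq\delta\qquad\text{for all integers }0\leq r\leq cW.
\end{equation}
Otherwise, the inequality fails along a subsequence for some $r=o(W)$ and some indices $i$. By the mean value theorem and (\ref{Gamma_der}), the difference equals
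\[
\sum_{j\neq i}\frac{M^{2}[i,j]}{M^{2}[i,i]}(\kappa[j-r]-\kappa[j]),
\]
where $\bs{M}$ is the resolvent for a convex combination of $\kappa$ and $\mathsf{S}^{r}\kappa$. That combination is regular by Lemma~\ref{lem_bump}(c), so $\bs{M}$ is delocalized. Write $\kappa[j-r]-\kappa[j]$ as a sum of $r$ increments and exchange the order of summation. The absolute value of the difference is then at most
\[
(B+\bar{\kappa})^{2}\,\mathrm{TV}(\kappa)\sup_{|J|=r}\sum_{j\in J\setminus\{i\}}M^{2}[i,j]\to0.
\]
This contradiction proves (\ref{shift}).

We now slide the profile across the block. Suppose that $\kappa_{t}\geq\mathsf{S}^{k}\kappa$ on $\Z$, and let $0\leq r\leq cW$. At every $i\in\D$ with $(\mathsf{S}^{k+r}a)[i]>0$, monotonicity, (\ref{shift}), and Lemma~\ref{lem_bump}(a) give
\[
\gamma_{t}[i]\geq\Gamma(\mathsf{S}^{k}\kappa)[i]\geq\Gamma(\mathsf{S}^{k+r}\kappa)[i]-\delta\geq(\mathsf{S}^{k+r}a)[i].
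\]
At every other position, either $\kappa_{t+1}[i]=\infty$ or $(\mathsf{S}^{k+r}\kappa)[i]=1$. It follows from (\ref{SE_line}) that $\kappa_{t+1}\geq\mathsf{S}^{k+r}\kappa$ on $\Z$.

For $k=-2\Lambda W$, the support of $\mathsf{S}^{k}a$ lies to the left of $\D$, where $\kappa_{0}=\infty$. Hence, $\kappa_{0}\geq\mathsf{S}^{k}\kappa$. This is the step that uses the zero padding. By induction, $\kappa_{t}\geq\mathsf{S}^{k}\kappa$ whenever $0\leq k+2\Lambda W\leq t\lfloor cW\rfloor$.

Set $C_{1}=2(1+2\Lambda)/c$. For $t\geq C_{1}L$ and large $W$, these shifts bring the maximum of $a$ to every position in $\D$. Lemma~\ref{lem_bump}(b) then gives $\kappa_{t}\geq\psi(\gamma_{\circ})$, and hence $\gamma_{t-1}\geq\gamma_{\circ}$, on $\D$. The bound on the MSE follows from Lemma~\ref{lem_ass} and (\ref{SE_B}). \qed

\section{Proof of Bayes-Optimality} \label{sec_opt}
We prove Theorem~\ref{thm_opt}. For $s,v\geq0$, let $\mathsf{I}_{N}(s,v)$ be the mutual information between $\bs{x}$ and the pair $(\sqrt{s}\bs{A}\bs{x}+\bs{w},\sqrt{v}\bs{x}+\bs{w}')$, where $\bs{w}'$ is independent standard Gaussian noise. The mutual information and the MMSE depend only on the Gram matrix $s\bs{G}_{\D}+v\bs{I}$. By the Fej\'er--Riesz theorem, $sg_{W}+v$ is the power response of a real filter with memory at most $W$. For $s>0$, it satisfies Assumption~\ref{ass_h} with limit $sg+v$. Thus, Theorems~\ref{thm_SE} and~\ref{thm_sat} apply to it.

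Write $U_{*}(s,v)$ for the minimum of the corresponding potential and $\gamma_{s,v}$ for its smallest minimizer. As a minimum of concave functions with a common Lipschitz constant, $U_{*}$ is concave and Lipschitz. By (\ref{derivative}), $U_{*}(0,0)=0$. Wherever a partial derivative of $U_{*}$ exists, it equals the partial derivative of the potential at any global minimizer. Together with (\ref{fixed_point}), this gives
\begin{equation} \label{envelope}
\partial_{s}U_{*}(s,0)=\frac{1}{2}\E\frac{g}{sg+\psi(\gamma_{s,0})},\qquad
\partial_{v}U_{*}(1,v)=\frac{1}{2}m(\gamma_{1,v}),
\end{equation}
for all but countably many $s>0$ and $v>0$, respectively. The first expression is strictly decreasing in the minimizer. The minimizer is therefore unique wherever that derivative exists, which proves (c).

\emph{Blocks and the information rate.} For a fixed channel, $\mathsf{I}_{N}=\mathsf{I}_{N}(1,0)$ is subadditive in $N$. Indeed, independent parts $\bs{x}'$ and $\bs{x}''$ of the input satisfy $I(\bs{x}',\bs{x}'';\bs{y})\leq I(\bs{x}';\bs{y}|\bs{x}'')+I(\bs{x}'';\bs{y}|\bs{x}')$. Conditioning on $W$ symbols after each group of $N$ symbols also gives $\mathsf{I}_{k(N+W)}\geq k\mathsf{I}_{N}$. Hence, the limit (\ref{rate}) exists, and for $N=LW$,
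\begin{equation} \label{sandwich}
\mathcal{I}_{W}\leq N^{-1}\mathsf{I}_{N}(1,0)\leq(1+1/L)\mathcal{I}_{W}.
\end{equation}

\emph{Upper bound.} By \cite[Theorem~2]{GSV}, $2\partial_{s}\mathsf{I}_{N}(s,0)$ is the MMSE for estimating $\bs{A}\bs{x}$. It is at most $NB$, and it is also at most the error of $\bs{A}\bs{x}_{\A,t}$. Fix $s>0$ and $\gamma_{\circ}\in(0,\gamma_{s,0})$, and put $\kappa_{\circ}=\psi(\gamma_{\circ})$. For large $t$, Theorem~\ref{thm_sat} gives $\bs{M}_{t}\preceq(s\bs{G}_{\D}+\kappa_{\circ}\bs{I})^{-1}$. Thus, (\ref{SE_A}) implies
\[
2s\,\partial_{s}\mathsf{I}_{N}(s,0)\leq N-\kappa_{\circ}\Tr(s\bs{G}_{\D}+\kappa_{\circ}\bs{I})^{-1}+o(N).
\]
Only $2W$ positions outside $\D$ interact with $\D$. By the Schur complement formula, the inverse in this bound differs from the block on $\D$ of $(s\bs{G}+\kappa_{\circ}\bs{I})^{-1}$ by a matrix of rank at most $2W$ and norm at most $1/\kappa_{\circ}$. Letting $W\to\infty$ and then $\gamma_{\circ}\uparrow\gamma_{s,0}$, we obtain
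\[
\limsup_{W\to\infty}\frac{\partial_{s}\mathsf{I}_{N}(s,0)}{N}\leq\min\Big\{\frac{B}{2},\ \frac{1}{2}\E\frac{g}{sg+\psi(\gamma_{s,0})}+\frac{1}{sL}\Big\}.
\]
Integrate over $s\in(0,1)$ using the reverse Fatou lemma, and let $L\to\infty$. By (\ref{envelope}) and (\ref{sandwich}), $\limsup_{W}\mathcal{I}_{W}\leq U_{*}(1,0)$.

\emph{Lower bound.} Similarly, $2\partial_{v}\mathsf{I}_{N}(1,v)$ is the MMSE for estimating $\bs{x}$, and it is at most $N$. By Theorem~\ref{thm_sat}, it is at most $Nm(\gamma_{1,v})+o(N)$. We integrate in $v$ and use (\ref{envelope}) and $\mathsf{I}_{N}(1,v)\geq NI(v)$. This gives
\[
\liminf_{W\to\infty}N^{-1}\mathsf{I}_{N}(1,0)\geq I(v)-U_{*}(1,v)+U_{*}(1,0).
\]
Evaluating the potential at $\gamma=v$ shows that $U_{*}(1,v)\leq I(v)+m(v)\E g/2$. As $v\to\infty$, we have $m(v)\to0$, so the left-hand side is at least $U_{*}(1,0)$ for every $L$. By (\ref{sandwich}), $\liminf_{W}\mathcal{I}_{W}\geq U_{*}(1,0)$. This proves (a).

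\emph{MMSE.} Let $\mathcal{E}=N^{-1}\E\|\E[\bs{x}|\bs{y}]-\bs{x}\|^{2}$. The MMSE is nonincreasing in $v$, so $v\mathcal{E}/2\geq N^{-1}\{\mathsf{I}_{N}(1,v)-\mathsf{I}_{N}(1,0)\}$. Applying (a) and (\ref{sandwich}) to both terms yields
\[
\liminf_{W\to\infty}\mathcal{E}\geq\frac{1}{v}\int_{0}^{v}m(\gamma_{1,v'})\,dv'-\frac{2U_{*}(1,0)}{vL}.
\]
If the global minimizer of $U$ is unique, compactness gives $\gamma_{1,v}\to\gamma_{*}$ as $v\to0$. Choosing $v$ small and then $L$ large makes the right-hand side at least $m(\gamma_{*})-\epsilon/2$. On the other hand, Theorem~\ref{thm_sat} provides $t$ for which the MSE of $\bs{x}_{\B,t}$ is asymptotically at most $m(\gamma_{*})+\epsilon/2$. This MSE equals $\mathcal{E}+N^{-1}\E\|\bs{x}_{\B,t}-\E[\bs{x}|\bs{y}]\|^{2}$, and both claims in (b) follow. \qed

\section{Comparison with Conventional Systems} \label{sec_example}
We first compare the information rate with the Shamai--Laroia expression $I(\gamma_{\mathrm{D},W})$, where $\gamma_{\mathrm{D},W}=\exp\{\int\log(1+g_{W})d\nu\}-1$ is the SNR of the ideal unbiased decision-feedback equalizer. This expression was conjectured to be a lower bound on the information rate~\cite{SL}. The conjecture is false for general channels and inputs~\cite{CS}, but it holds asymptotically under rich scattering.

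\begin{corollary}
Under Assumptions~\ref{ass_x} and~\ref{ass_h}, $\lim_{W}\mathcal{I}_{W}\geq\lim_{W}I(\gamma_{\mathrm{D},W})$.
\end{corollary}
\begin{proof}
By uniform integrability, $\gamma_{\mathrm{D},W}\to\gamma_{\mathrm{D}}=\exp\{\E\log(1+g)\}-1$. Put $\kappa=\psi(\gamma_{*})$. Since $\psi$ is increasing, the function $I(\gamma)-\frac{1}{2}\log(\gamma+\kappa)$ is maximal at $\gamma_{*}$, where it equals $V(\gamma_{*})$. Since $\log(e^{u}+\kappa-1)$ is convex in $u$, we have $\E\log(g+\kappa)\geq\log(\gamma_{\mathrm{D}}+\kappa)$. These two facts give $U(\gamma_{*})\geq I(\gamma_{\mathrm{D}})$.
\end{proof}

We next compare OAMP for (\ref{ISI}) with the uncoupled recursion
\begin{equation} \label{uncoupled}
\gamma\ \mapsto\ \Big(\E\frac{1}{g+\psi(\gamma)}\Big)^{-1}-\psi(\gamma).
\end{equation}
This is the usual state evolution of OAMP for orthogonally invariant matrices~\cite{MaPing,VAMP,Takeuchi20}, evaluated at the same eigenvalue distribution. The map is nondecreasing. Its iterates from zero converge to the smallest solution $\gamma_{\mathrm{u}}$ of (\ref{fixed_point}).

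\begin{proposition} \label{prop_gap}
Let the input be uniform $Q$-ary PAM with unit variance and spacing $d$. Take the channel in Proposition~\ref{prop_taps} with $h_{0}=0$ and $\int p=c/d^{2}$, where the constant $c$ satisfies
\[
2\pi e^{1+c_{\mathrm{E}}}<c<4\pi^{2}
\]
and $c_{\mathrm{E}}$ is Euler's constant. Then, $m(\gamma_{\mathrm{u}})/m(\gamma_{*})\to\infty$ as $Q\to\infty$.
\end{proposition}
\begin{proof}
Fix $\alpha>0$. Let $\mathsf{h}_{\alpha}$ and $\mathsf{J}_{\alpha}$ be the differential entropy and the Fisher information of $\mathcal{N}(0,1/\alpha)$ modulo one. At SNR $\alpha/d^{2}$, the posterior of a symbol far from the ends of the constellation converges to the posterior for an infinite lattice. In units of $d$, the squared error and the negative log-posterior of the true symbol are bounded by a quadratic function of the noise, uniformly in $Q$. Dominated convergence therefore gives, as $Q\to\infty$,
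\[
\frac{m(\alpha/d^{2})}{d^{2}}\to\frac{1}{\alpha}-\frac{\mathsf{J}_{\alpha}}{\alpha^{2}},\qquad
\log Q-I(\alpha/d^{2})\to\frac{1}{2}\log\frac{2\pi e}{\alpha}-\mathsf{h}_{\alpha}.
\]
In particular, $d^{2}\psi(\alpha/d^{2})\to k_{\alpha}=\mathsf{J}_{\alpha}/(1-\mathsf{J}_{\alpha}/\alpha)$. The wrapped density is $1+2\sum_{l\geq1}e^{-2\pi^{2}l^{2}/\alpha}\cos(2\pi l\theta)$. Hence, $\mathsf{h}_{\alpha}\to0$ and $\mathsf{J}_{\alpha}\sim8\pi^{2}e^{-4\pi^{2}/\alpha}$ as $\alpha\to0$.

The variable $d^{2}g$ is exponential with mean $c$. As $\alpha\to0$,
\[
\Big(\E\frac{1}{d^{2}g+k_{\alpha}}\Big)^{-1}\sim\frac{c}{\log(1/k_{\alpha})}\sim\frac{c\,\alpha}{4\pi^{2}}.
\]
Since $c<4\pi^{2}$, the map (\ref{uncoupled}) sends $\alpha/d^{2}$ below itself for every small $\alpha$, once $Q$ is large. Thus, $\gamma_{\mathrm{u}}\leq\alpha/d^{2}$. Because $\alpha$ can be arbitrarily small, $m(\gamma_{\mathrm{u}})/d^{2}\to\infty$.

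On the other hand, $V$ is decreasing and $\E\log g=\log(c/d^{2})-c_{\mathrm{E}}$. For all $\gamma\leq\alpha/d^{2}$, it follows that
\begin{align*}
U(\gamma)&\geq V(\alpha/d^{2})+\frac{1}{2}\E\log g\\
&=\log Q+\frac{1}{2}\log\frac{c}{2\pi e^{1+c_{\mathrm{E}}}}+\mathsf{h}_{\alpha}+\frac{1}{2}\log\Big(1-\frac{\mathsf{J}_{\alpha}}{\alpha}\Big)+o(1).
\end{align*}
For a fixed small $\alpha=\alpha_{0}$ and large $Q$, this exceeds $\log Q$. The information rate cannot exceed $\log Q$, so Theorem~\ref{thm_opt}(a) gives $U(\gamma_{*})\leq\log Q$. Therefore, $\gamma_{*}>\alpha_{0}/d^{2}$ and $m(\gamma_{*})\leq1/\gamma_{*}\leq d^{2}/\alpha_{0}$.
\end{proof}

The range of $c$ in Proposition~\ref{prop_gap} corresponds to an SNR window of about $1.1$~dB. For large constellations in this window, the uncoupled recursion stops far from the optimum. OAMP on the zero-padded channel reaches $m(\gamma_{*})$ by Theorem~\ref{thm_sat}.

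Several cases are outside the scope of these results. Assumption~\ref{ass_h} excludes channels whose autocorrelation keeps a nonvanishing side peak, such as a fixed short filter with ISI. We have not treated complex-valued models, or OAMP on blocks for which $N/W$ grows with $W$. The proofs also give no rate of convergence in $W$.

\end{document}
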